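\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\Ehat}{\widehat{\mathbb{E}}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\ftil}{\tilde f}
\newcommand{\eps}{\epsilon_{approx}}
\newcommand{\KL}[2]{KL(#1\|#2)}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}

\title{Consistency of Doubly Dual Embedding via One Likelihood Comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the consistency theorem of Dai, Dai, Gretton, Song, Schuurmans and He for kernel exponential families. The theorem bounds the symmetrized Kullback--Leibler error of their saddle-point estimator by $\Ocal_{p^*}(n^{-1}\eta^{-1/r}+\eta+\eps)$, where $\eta$ is the penalty weight, $r$ is the decay exponent of the kernel's eigenvalues, and $\eps$ is the error of the dual parametrization. We compare the objective at the estimator with its value at the truth, and conclude with a scalar inequality, the Cauchy--Schwarz inequality and one second moment. No auxiliary estimator, optimality equation or asymptotic expansion is needed. The proof covers the whole range $\eta\to0$, $n\eta^{1/r}\to\infty$. On a bounded parameter set it also gives a bound in expectation for every sample size, with polynomial constants in place of exponential ones.
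\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}\label{sec:intro}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

A kernel exponential family models a log-density, up to normalization, by a function in a reproducing kernel Hilbert space (RKHS) \citep{CanSmo06}. Fitting it by penalized maximum likelihood estimation (MLE) requires a normalizing integral that can rarely be computed. \citet{Dai19} remove this integral by two applications of Fenchel duality, a construction they call \emph{doubly dual embedding}. Their main statistical result, Theorem~4 of that paper, says that the resulting estimator retains the rate of penalized MLE up to an additive approximation error.

Their proof adapts the method of \citet{GuQiu93}. It introduces a second estimator, which maximizes a quadratic surrogate of the likelihood, and computes its error in a Mercer basis. The two estimators are compared through their optimality equations, a Taylor expansion, the mean value theorem and an equivalence of weighted norms. The dual error is converted from Kullback--Leibler ($KL$) divergence to $\chi^2$ divergence and then to $L_2$ distance. A further use of the optimality equation turns the resulting norm bounds into a divergence bound.

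Other analyses of penalized likelihood localize the estimator first. \citet{Spo12} and \citet{HuaSu21} work around the maximizer of the population penalized likelihood. \citet{Bach10} uses self-concordance to control a minimizer when the Newton decrement at the true parameter is small compared with $\sqrt\eta$. \citet{Mar19} extend that approach to a class of losses that includes the present one. Their summary bound concerns the exact minimizer and one direction of the divergence, and asks that $n\eta$ dominate the effective dimension. For eigenvalues of order $l^{-r}$ this means $\eta\gtrsim n^{-r/(1+r)}$, whereas the theorem of \citet{Dai19} allows $\eta$ to be almost as small as $n^{-r}$.

In this paper, we prove that theorem from a single comparison of objective values. We observe in Section~\ref{sec:saddle} that the penalized likelihood of the estimator is at least that of the truth, minus $\eps$. The proof uses no other property of the optimization. We state the theorem in Section~\ref{sec:theory}, and derive it in Appendix~\ref{app:main} from a deterministic inequality for any function that passes this comparison.

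The tools are classical. Comparing an estimator with the truth is the \emph{basic inequality} of M-estimation \citep{Geer00}. Bounds between $KL$ divergence and the squared log-likelihood ratio appear in \citet{BarShe91}. Our scalar inequality is a pointwise form of the self-concordance bounds of \citet{Bach10}, with the linear factor familiar from logistic bandits \citep{Fau20,Abe21}. The weighted Cauchy--Schwarz step is already in \citet{GuQiu93} and \citet{Dai19}, and we express it through the Newton decrement as in \citet{Bach10}. Our contribution is to show that these tools suffice when they are applied directly to the saddle-point estimator.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}\label{sec:prelim}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We recall the model and the estimator. As in the theorem of \citet{Dai19}, their scale parameter $\lambda$ equals $1$.

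\subsection{Exponential family}

Let $\Hcal$ be a separable RKHS on $\Omega\subset\RR^d$ with measurable kernel $k$ and inner product $\langle\cdot,\cdot\rangle$. For a base function $p_0$ and $f\in\Hcal$, put
\[
p_f=p_0\exp\big(f-A(f)\big),\qquad A(f)=\log\int_\Omega e^{f}p_0\,dx .
\]
The parameter set is $\Fcal\subset\Hcal$. We observe $n$ independent samples from $p^*=p_{f^*}$, where $f^*\in\Fcal$, and write $\Ehat$ for their empirical mean. The penalized log-likelihood is, up to a term free of $f$,
\[
L(f)=\Ehat[f]-A(f)-\frac\eta2\|f\|_\Hcal^2,\qquad \eta>0 .
\]
The first three assumptions of \citet{Dai19} are in force throughout.

\begin{assumption}\label{as:kernel}
The kernel is bounded: $k(x,x)\le\kappa$ on $\Omega$.
\end{assumption}
\begin{assumption}\label{as:decay}
The eigenvalues $\zeta_1\ge\zeta_2\ge\cdots$ of the integral operator of $k$ on $L_2(p^*)$ satisfy $\zeta_l\le c\,l^{-r}$ for some $c>0$ and $r>1$.
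\end{assumption}
\begin{assumption}\label{as:base}
The set $\Omega$ has finite positive volume, and $p_0$ is bounded away from $0$ and $\infty$.
\end{assumption}

We do not require $p_0$ to be normalized, so their choice $p_0=1$ is included. We write $\|\cdot\|_\infty$ for the essential supremum norm. The reproducing property gives $\|f\|_\infty\le\sqrt\kappa\|f\|_\Hcal$. Hence $A$ is finite on $\Hcal$, and $\inf p^*>0$.

\subsection{Doubly dual embedding}

Let $\Pcal_w$ be a family of probability densities, and let $\Vcal$ be a family of functions for which the integrals below are defined. The objective of \citet{Dai19}, with the constant $1$ added, is
\[
\tilde\ell(f,\nu,q)=\Ehat[f]-\EE_q[f]-\frac\eta2\|f\|_\Hcal^2+D(\nu,q),
\qquad
D(\nu,q)=\EE_q[\nu]-\int_\Omega e^{\nu}p_0\,dx+1 ,
\]
where $f\in\Fcal$, $\nu\in\Vcal$ and $q\in\Pcal_w$. Applying $\log t\le t-1$ to $t=e^\nu p_0/q$ and integrating against $q$ gives $D(\nu,q)\le\KL{q}{p_0}$. The analysis of \citet{Dai19} takes the maximization over $\nu$ to be exact. We allow either this or a simple alternative:
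\begin{equation}\label{eq:critic}
\sup_{\nu\in\Vcal}D(\nu,q)=\KL{q}{p_0}\ \text{ for all }q\in\Pcal_w,
\qquad\text{or}\qquad
\nu^*:=\log(p^*/p_0)\in\Vcal .
\end{equation}
The estimator $\ftil$ is an optimal primal solution, that is, a maximizer over $\Fcal$ of
\[
G(f)=\inf_{q\in\Pcal_w}\sup_{\nu\in\Vcal}\tilde\ell(f,\nu,q).
\]
This includes the first component of every saddle point $(\ftil,\tilde\nu,\tilde q)$ of $\min_q\max_{f,\nu}\tilde\ell$, because at such a point
\[
G(f)\le\sup_\nu\tilde\ell(f,\nu,\tilde q)\le\tilde\ell(\ftil,\tilde\nu,\tilde q)=\inf_q\tilde\ell(\ftil,\tilde\nu,q)\le G(\ftil)
\qquad(f\in\Fcal).
\]
The approximation error is
\[
\eps=\sup_{f\in\Fcal}\inf_{q\in\Pcal_w}\KL{q}{p_f}.
\]
We assume that it is finite, since otherwise there is nothing to prove. None of the three families needs to be convex.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{A Likelihood Comparison for the Saddle-Point Estimator}\label{sec:saddle}
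%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The quantity $\eps$ is an error in the value of the objective, so it can be used without conversion to a norm.

\begin{lemma}[Likelihood comparison]\label{lem:compare}
Under \eqref{eq:critic}, $L(\ftil)\ge L(f^*)-\eps$.
\end{lemma}
\begin{proof}
The definition of $p_f$ gives $\KL{q}{p_0}-\EE_q[f]=\KL{q}{p_f}-A(f)$. Therefore
\begin{equation}\label{eq:gibbs}
\sup_{\nu\in\Vcal}\tilde\ell(f,\nu,q)\le L(f)+\KL{q}{p_f},
\end{equation}
and so $G\le L+\eps$ on $\Fcal$. In the first case of \eqref{eq:critic}, equality holds in \eqref{eq:gibbs}. In the second, $\tilde\ell(f^*,\nu^*,q)=L(f^*)$ for every $q$. In both cases $L(f^*)\le G(f^*)\le G(\ftil)\le L(\ftil)+\eps$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Theoretical Analysis}\label{sec:theory}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

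We state the consistency theorem and then discuss its hypotheses.

\subsection{Statistical Consistency}

Two boundedness conditions occur in \citet{Dai19}. Their fourth assumption bounds the densities in $\Pcal_w$, and their parameter set $\{f\in\Hcal:A(f)<\infty\}$ is all of $\Hcal$. Their proof also uses a uniform bound $\|f\|_\Hcal\le C_\Hcal$, which enters in the first lemma of their Appendix~A.2 and is applied to the estimator. We show that either condition is enough.

\begin{theorem}[Consistency]\label{thm:main}
Suppose that Assumptions~\ref{as:kernel}--\ref{as:base} and \eqref{eq:critic} hold, together with one of the following:
\begin{itemize}
\item[{\bf i)}] $\|\ftil\|_\infty=\Ocal_{p^*}(1)$, which is automatic if $\Fcal$ is bounded in $\Hcal$;
\item[{\bf ii)}] $\Fcal=\Hcal$, and $q\le C_w$ for all $q\in\Pcal_w$, where $C_w$ is a constant.
\end{itemize}
Then, as $\eta\to0$ and $n\eta^{1/r}\to\infty$,
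\[
\KL{p^*}{p_{\ftil}}+\KL{p_{\ftil}}{p^*}
=\Ocal_{p^*}\big(n^{-1}\eta^{-1/r}+\eta+\eps\big).
\]
For $\eta\asymp n^{-r/(1+r)}$ the rate is $\Ocal_{p^*}(n^{-r/(1+r)}+\eps)$.

Moreover, if $\|f\|_\Hcal\le R$ on $\Fcal$ and $M=2+4\sqrt\kappa R$, then for all $n\ge1$ and $\eta>0$,
\begin{equation}\label{eq:finite}
\EE\big[\KL{p^*}{p_{\ftil}}+\KL{p_{\ftil}}{p^*}\big]
\le M^2\Big(\frac{r}{r-1}\,\frac{(c/\eta)^{1/r}}{n}+\eta\|f^*\|_\Hcal^2\Big)+2M\eps .
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:main}. The two rates are the conclusions of Theorem~4 of \citet{Dai19}. They call the left-hand side the Jensen--Shannon divergence. The divergence usually given that name is at most a quarter of it, by convexity, and so has the same rate.

The implied constants do not depend on $\eps$. Thus $\Pcal_w$ and $\Vcal$ may vary with $n$, with $C_w$ fixed in case ii). The bound \eqref{eq:finite} goes beyond the original statement. It is quadratic in the radius $R$, while the constants in the original proof are exponential in the radius.

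\subsection{Role of the Assumptions}

Nothing in this subsection is used to prove Theorem~\ref{thm:main}. At the optimal penalty level, an accurate dual family makes both boundedness conditions unnecessary.

\begin{proposition}[Unconstrained estimation]\label{prop:free}
Suppose that Assumptions~\ref{as:kernel}--\ref{as:base} and \eqref{eq:critic} hold, that $\eta\gtrsim n^{-r/(1+r)}$, and that $\eps=\Ocal(\eta)$. Then $\|\ftil\|_\Hcal=\Ocal_{p^*}(1)$ for any $\Fcal$, including $\Fcal=\Hcal$. In particular, condition i) holds.
\end{proposition}

The proof is in Appendix~\ref{app:free}.

\paragraph{Remark (the two cases):} Case ii) covers the original assumptions as listed, with no added norm bound. However, under ii) the error $\eps$ can be finite only if $\Hcal$ is finite-dimensional modulo null functions, as noted at the end of Appendix~\ref{app:main}. For infinite-dimensional models, the informative statements are case i), which is the setting of the original proof, and Proposition~\ref{prop:free}.

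\paragraph{Remark (hypotheses that cannot be dropped):} The original proof treats $\ftil$ and $\tilde q$ as best responses to each other, so that they form a saddle point. It also takes the maximization over $\nu$ to be exact, and it uses boundedness. Appendix~\ref{app:examples} shows that the conclusion can fail if any one of these three requirements is simply omitted.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The rate of doubly dual embedding follows from the inequality $L(\ftil)\ge L(f^*)-\eps$ and the second moment of the score at $f^*$. Since the argument uses only objective values, it also applies to an approximate maximizer of $G$, whose optimization error is added to $\eps$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\clearpage
\appendix
\begin{center}{\huge Appendix}\end{center}

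\section{Proof Details}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Write
\[
g=\ftil-f^*,\qquad u=\log\frac{p_{\ftil}}{p^*},\qquad b=\|u\|_\infty,\qquad
K=\KL{p^*}{p_{\ftil}},\qquad J=K+\KL{p_{\ftil}}{p^*}.
\]
Since $u=g-\log\EE_{p^*}[e^g]$, we have
\begin{equation}\label{eq:b}
b\le2\|g\|_\infty\le2\sqrt\kappa\,\|g\|_\Hcal .
\end{equation}
Let $\Sigma$ be the covariance operator of $k(x,\cdot)$ under $p^*$, so that $\langle h,\Sigma h\rangle=\Var_{p^*}(h)$ for $h\in\Hcal$. Define the penalized score at $f^*$ and its weighted norm by
\[
v=\Ehat[k(x,\cdot)]-\EE_{p^*}[k(x,\cdot)]-\eta f^*,\qquad
Z=\|(\Sigma+\eta)^{-1/2}v\|_\Hcal .
\]
The first step holds for every sample and uses neither i) nor ii).

\begin{lemma}\label{lem:det}
With $T=K+\frac\eta2\|g\|_\Hcal^2$, we have
\[
J\le(2+b)K\qquad\text{and}\qquad K\le T\le(2+b)Z^2+2\eps .
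\]
\end{lemma}
\begin{proof}
For every real $t$,
\begin{equation}\label{eq:scalar}
\max\{t^2,\;t(e^t-1)\}\le(2+|t|)(e^t-1-t).
\end{equation}
For $t\ge0$ the maximum is $t(e^t-1)$, and the right side exceeds it by $2(e^t-1-t)-t^2\ge0$. For $t=-s\le0$ the maximum is $s^2$, and the excess is $(2+s)e^{-s}+s-2$. This vanishes at $s=0$ and has derivative $1-(1+s)e^{-s}\ge0$, which proves \eqref{eq:scalar}.

Because $\EE_{p^*}[e^u]=1$, we have $K=\EE_{p^*}[e^u-1-u]$ and $J=\EE_{p^*}[u(e^u-1)]$. Also, $g-u$ is constant. Integrating \eqref{eq:scalar} at $t=u(x)$ therefore gives
\[
J\le(2+b)K,\qquad \Var_{p^*}(g)\le\EE_{p^*}[u^2]\le(2+b)K .
\]
Next, $K=A(\ftil)-A(f^*)-\EE_{p^*}[g]$, so expanding the penalty gives $L(\ftil)-L(f^*)=\langle v,g\rangle-T$. By Lemma~\ref{lem:compare} and the Cauchy--Schwarz inequality,
\[
T-\eps\le\langle v,g\rangle
\le Z\sqrt{\Var_{p^*}(g)+\eta\|g\|_\Hcal^2}
\le Z\sqrt{(2+b)T}
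\le\frac T2+\frac{(2+b)Z^2}{2}.
\]
Rearranging completes the proof.
\end{proof}

The only probabilistic estimate is the usual effective-dimension bound \citep{CapVit07}.

\begin{lemma}\label{lem:moment}
$\displaystyle \EE[Z^2]\le\frac{r}{r-1}\,\frac{(c/\eta)^{1/r}}{n}+\eta\|f^*\|_\Hcal^2$.
\end{lemma}
\begin{proof}
The vector $v$ has mean $-\eta f^*$ and covariance $\Sigma/n$. Hence
\[
\EE[Z^2]=\frac1n\tr\big(\Sigma(\Sigma+\eta)^{-1}\big)+\eta^2\langle f^*,(\Sigma+\eta)^{-1}f^*\rangle ,
\]
and the last term is at most $\eta\|f^*\|_\Hcal^2$. Let $\iota:\Hcal\to L_2(p^*)$ be the inclusion map. Then $\Sigma\preceq\iota^*\iota$, and $\iota\iota^*$ is the integral operator of $k$. By the min-max principle, the $l$-th eigenvalue of $\Sigma$ is at most $\zeta_l\le c\,l^{-r}$. So the trace is at most
\[
\sum_{l\ge1}\frac{1}{1+\eta l^r/c}\le(c/\eta)^{1/r}\int_0^\infty\frac{ds}{1+s^r}\le\frac{r}{r-1}(c/\eta)^{1/r}.\qedhere
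\]
\end{proof}

These two lemmas settle case i). In case ii), the dual family supplies a bound on $b$.

\begin{lemma}\label{lem:dual}
Under ii), $b\le B(1+K)$, where $B=C_w/\inf p^*$.
\end{lemma}
\begin{proof}
Let $h=\pm u$ and $t>0$. The density $p_t=p^*e^{th}/\EE_{p^*}[e^{th}]$ equals $p_{f^*\pm tg}$. Since $\Fcal=\Hcal$, some $q\in\Pcal_w$ has $\KL{q}{p_t}\le\eps+1$. Using $q\le Bp^*$, we obtain
\[
\log\EE_{p^*}[e^{th}]=t\,\EE_q[h]+\KL{q}{p_t}-\KL{q}{p^*}\le tB\,\EE_{p^*}|u|+\eps+1 .
\]
Divide by $t$ and let $t\to\infty$. The left side tends to $\operatorname{ess\,sup}h$, so $b\le B\,\EE_{p^*}|u|$. Finally, $|s|\le e^s-s$ for all real $s$, which gives $\EE_{p^*}|u|\le1+K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:moment} and Markov's inequality, $Z^2=\Ocal_{p^*}(n^{-1}\eta^{-1/r}+\eta)$.

In case i), Lemma~\ref{lem:det} gives
\[
J\le(2+b)^2Z^2+2(2+b)\eps ,
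\]
and $b=\Ocal_{p^*}(1)$ by \eqref{eq:b}. This is the claimed rate. If $\|f\|_\Hcal\le R$ on $\Fcal$, then $2+b\le M$, and taking expectations gives \eqref{eq:finite}.

In case ii), Lemmas~\ref{lem:det} and~\ref{lem:dual} give $K\le(2+B)Z^2+BZ^2K+2\eps$. The event $BZ^2\le1/2$ has probability tending to one, and on it
\[
K\le2(2+B)Z^2+4\eps .
\]
Moreover $J\le2(1+B)K$. This follows from Lemma~\ref{lem:dual}, using $J\le(2+b)K$ if $K\le1$ and $J=K+\EE_{p_{\ftil}}[u]\le K+b$ if $K>1$. The rate follows again.

The choice $\eta\asymp n^{-r/(1+r)}$ gives $n^{-1}\eta^{-1/r}\asymp\eta$, which yields the second rate.
\end{proof}

\paragraph{Remark (dimension in case ii):} The proof of Lemma~\ref{lem:dual} gives $\|h\|_\infty\le B\|h\|_{L_2(p^*)}$ for every $h\in\Hcal$. If $h_1,\dots,h_m\in\Hcal$ are orthonormal in $L_2(p^*)$, applying this to their rational linear combinations gives $\sum_ih_i^2\le B^2$ almost everywhere. Integration gives $m\le B^2$. This is the argument of \citet{Gro54}.

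\subsection{Proof of Proposition~\ref{prop:free}}\label{app:free}

\begin{proof}
By \eqref{eq:b}, $b\le\sqrt{8\kappa T/\eta}$, so $bZ^2\le T/2+4\kappa Z^4/\eta$. Lemma~\ref{lem:det} then gives
\[
\frac\eta2\|g\|_\Hcal^2\le T\le4Z^2+\frac{8\kappa Z^4}{\eta}+4\eps .
\]
Lemma~\ref{lem:moment} and the lower bound on $\eta$ give $Z^2=\Ocal_{p^*}(\eta)$. The right side is therefore $\Ocal_{p^*}(\eta)$, and $\|g\|_\Hcal=\Ocal_{p^*}(1)$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Examples on the Assumptions}\label{app:examples}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

These examples explain the formulation of Theorem~\ref{thm:main} and play no part in its proof. In each, $\Omega=[0,1]$, $p_0=1$, and Assumptions~\ref{as:kernel}--\ref{as:base} hold for every $r>1$.

\paragraph{A min-max solution that is not a saddle point.}
Let $s=1$ on $[0,\frac12]$ and $s=-1$ elsewhere. Take $k(x,x')=s(x)s(x')$, $f^*=0$, and $\Fcal=\{\theta s:\theta\in\RR,\ |\theta|\le R\}$ with $1\le R\le\infty$. Leave $\nu$ unrestricted, and for $n\ge16$ put
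\[
\delta=n^{-1/4},\qquad\eta=n^{-1/2},\qquad\Pcal_w=\{1+ms:\delta\le|m|<1\}.
\]
Since $p_{\theta s}=1+s\tanh\theta$, bounding $KL$ by $\chi^2$ gives $\eps\le2\delta^2$. The best response to $q=1+ms$ is $\theta=(\Ehat[s]-m)/\eta$, clipped to $[-R,R]$. With probability tending to one, $|\Ehat[s]|\le\delta/2$, and then $|\theta|\ge1$ for every $q\in\Pcal_w$. The symmetrized divergence is $\theta\tanh\theta\ge\tanh1$, while the rate tends to zero. So it is not enough for $\ftil$ to be a best response to a minimizer of $\max_{f,\nu}\tilde\ell$.

\paragraph{A family $\Vcal$ that violates \eqref{eq:critic}.}
Let $a$ be the indicator of $[0,\frac12]$. Take $k(x,x')=a(x)a(x')$, $\Fcal=\Vcal=\Hcal$, and $f^*=-(\log3)a$, so that $\EE_{p^*}[a]=1/4$. Let $\Pcal_w$ consist of all densities that are constant on each half of $\Omega$. Then ii) holds and $\eps=0$. If $\EE_q[a]=m$, then $\sup_\nu D(\nu,q)=m\log(2m)-m+\frac12$. Minimizing over $m$ gives
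\[
G(\theta a)=\theta\,\Ehat[a]-\tfrac12e^\theta+\tfrac12-\tfrac\eta2\theta^2\qquad(\theta\le\log2).
\]
Since $G$ is concave, its maximizer tends in probability to $-(\log2)a\ne f^*$ as $n\to\infty$ and $\eta\to0$.

\paragraph{No boundedness condition.}
Put $n_j=2^j$ for $j\ge1$. On $[0,1]$ with Lebesgue measure, choose mutually independent functions $s_j,a_j$, where $s_j$ is a uniform sign and $a_j$ is Bernoulli with mean $n_j^{-2}$. Let
\[
\phi_j=n_j^{-4}s_j+n_j^{-1}a_j,\qquad k(x,x')=\sum_j\phi_j(x)\phi_j(x').
\]
The kernel is bounded, the $\phi_j$ form an orthonormal basis of $\Hcal$, and $\zeta_l\le\sum_{j\ge l}\int\phi_j^2\,dx=\Ocal(4^{-l})$. Take $f^*=0$ and $\Fcal=\Hcal$, with $q$ and $\nu$ unrestricted. Then $\eps=0$ and $\ftil=\sum_j\theta_j\phi_j$ maximizes $L$. With $r=9$ and $\eta=n^{-8}$, we have $\eta\to0$ and $n\eta^{1/r}\to\infty$.

By independence, both $L$ and $\KL{p^*}{p_{\ftil}}$ split into sums over $j$. For $n=n_j$, put $\tau=\theta_j/n$ and $\rho=n^{-2}$. Optimality in the $j$-th coordinate reads
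\[
n^{-3}\Ehat[s_j]+\Ehat[a_j]=n^{-3}\tanh(n^{-3}\tau)+\frac{\rho e^\tau}{1-\rho+\rho e^\tau}+n^{-6}\tau .
\]
The event $\{\Ehat[a_j]=0,\ \Ehat[s_j]\le-n^{-1/2}\}$ has a positive limiting probability, by $n\rho\to0$ and the central limit theorem. On it the left side is at most $-n^{-7/2}$. Thus $\tau<0$, the right side is at least $2n^{-6}\tau$, and $\tau\le-n^{5/2}/2$. Keeping only the $j$-th term of the divergence,
\[
\KL{p^*}{p_{\ftil}}\ge\log\cosh(n^{-3}\tau)+\log(1-\rho+\rho e^\tau)-\rho\tau\ge\frac{\sqrt n}{2}-1 .
\]
So without a boundedness condition, even exact penalized MLE can be inconsistent in the stated range of $\eta$.

\end{document}
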